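# Optimal prediction in the functional linear prediction model: attainable rates and the cost of linearity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Shin and Hsing obtained an upper and a lower bound for the prediction error in the functional linear prediction model, and asked whether any predictor attains the lower bound in general. We show that a nonlinear modification of principal component regression attains it, in expectation, under their moment assumptions and with no condition on eigenvalue spacings. For rough models the nonlinearity is necessary: every predictor that is linear in the new curve loses a power of the sample size. More generally, we determine the minimax rates among all predictors and among linear predictors when the scores have $p\ge4$ moments and the regression function has $q\ge2$ moments.

*Keywords:* Principal components; Unbounded linear functional; Leverage; Improper prediction; Minimax rate

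## 1. Introduction

A basic task in functional data analysis is to predict a scalar $Y$ from a random curve $X$. Let $X$ be a centered random element of $L^2(\mathcal T)$, $\mathcal T=[0,1]$, with a continuous covariance function. Write $T$ for its covariance operator, $\lambda_1\ge\lambda_2\ge\dots>0$ for the eigenvalues, $\phi_j$ for the eigenfunctions, and $U_j=\lambda_j^{-1/2}\langle X,\phi_j\rangle$ for the standardized scores. The data are $n$ independent copies $(X_i,Y_i)$ of $(X,Y)$.

Most of the literature assumes that $\mathbb E(Y|X)=\langle b,X\rangle$ for a square integrable slope $b$; see [2,3,7]. Shin and Hsing [14] require only that
$$\eta:=\mathbb E(Y|X)=\sum_{j\ge1}f_jU_j,\qquad \sum_{j\ge1} f_j^2<\infty. \tag{1.1}$$
This allows, for example, $\eta=X(t_0)$. They assume bounded fourth moments of $Y$ and the $U_j$, together with $|f_j|\lesssim j^{-\kappa}$, $\lambda_j\asymp j^{-\alpha}$ and $\lambda_j-\lambda_{j+1}\gtrsim j^{-\alpha-1}$. Their main theorem bounds the squared prediction error of functional principal component regression (FPCR), in probability, by
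$$n^{-(2\kappa-1)/\{2\max(\kappa,\alpha+1)\}},$$
with an additional slowly diverging factor if $\kappa\le\alpha+1$. Their minimax lower bound is $n^{-(2\kappa-1)/(2\kappa)}$. They leave open whether FPCR, or any other predictor, reaches it when $\kappa\le\alpha+1$.

We settle this question. Under their assumptions, with or without the spacing condition, the answer has two parts.

* Among predictors that are linear in the new curve, the optimal rate is $n^{-(2\kappa-1)/\{2\max(\kappa,1)\}}$, and FPCR attains it. No such predictor reaches the lower bound when $\kappa<1$.
* The lower bound is attained for every $\kappa>1/2$ by adding the new curve to the sample, with response zero, before running FPCR.

Both are special cases of matching upper and lower bounds under general moment conditions.

Later work has obtained optimal rates under other assumptions. Hucker and Wahl [8] and Kim et al. [9] analyze principal component regression without spacing conditions, for sub-Gaussian designs and square integrable slopes. In kernel regression, Fischer and Steinwart [5] and Zhang, Li and Lin [18] treat targets outside the Hilbert space, assuming a bounded kernel and a sup-norm embedding. Zhou and Chen [19] report a minimax rate for a version of (1.1) with functional response. Theorem 3.4 below shows that no optimality result for a linear predictor can extend to all the models of [14].

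Our predictor borrows from online learning. Including the new covariate in the design is the idea of Vovk [17] and Azoury and Warmuth [1], and the leave-one-out analysis of such rules follows Forster and Warmuth [6]. Nonlinear rules are known to be needed when the design is unrestricted; see [11,13,16]. The distribution-free bounds in [6,11,12] assume that $Y$, or $\mathbb E(Y^2|X)$, is bounded, which fails even in Gaussian models. The new ingredients here are a bound on the higher moments of principal component leverages, which replaces that assumption, and constructions giving the exact rates under moment conditions on the individual scores.

Section 2 defines the predictors and Section 3 states the results. Section 4 is a discussion, and Section 5 contains the proofs.

## 2. The functional linear prediction model

### 2.1. Linear prediction

Following [14], we call (1.1) a linear prediction model (LPM). Put $\varepsilon=Y-\eta$ and $\sigma^2(X)=\mathbb E(\varepsilon^2|X)$.

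A *predictor* $\widetilde\eta$ is a measurable function of the sample and of a new, independent curve $X$. It is *linear* if, for each value of the sample, it is a linear functional of the new curve. The functional may be unbounded. Its domain may be any vector space containing the smooth functions and almost every path of $X$. Ridge regression, smoothing splines, partial least squares and regression on selected time points are linear in this sense, however they are tuned on the sample. So is FPCR,
$$\widehat\eta=\sum_{j\le m}\widehat\lambda_j^{-1}\Big\langle \frac1n\sum_{i=1}^nY_iX_i,\widehat\phi_j\Big\rangle\langle X,\widehat\phi_j\rangle, \tag{2.1}$$
where $(\widehat\lambda_j,\widehat\phi_j)$ are the eigenpairs of $n^{-1}\sum_{i\le n} X_i\otimes X_i$.

### 2.2. Augmented principal component regression

Let $(\check\lambda_j,\check\phi_j)$ be the eigenpairs of $(n+1)^{-1}(\sum_{i\le n}X_i\otimes X_i+X\otimes X)$. The *augmented predictor* is
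$$\check\eta=\sum_{j\le m}\check\lambda_j^{-1}\Big\langle \frac1{n+1}\sum_{i=1}^nY_iX_i,\check\phi_j\Big\rangle\langle X,\check\phi_j\rangle. \tag{2.2}$$
It is nonlinear because the eigenpairs depend on $X$. In (2.1) and (2.2), terms with a zero eigenvalue are omitted, and ties are resolved by a measurable rule that depends only on the operator.

### 2.3. Examples

**Example 1.** Let $X$ be Brownian motion and $\eta=X(1/2)$. Then $\alpha=2$ and $\kappa=1$. The bound of [14] on the squared error is slightly larger than $n^{-1/6}$. The results below give $n^{-1/2}$ for both (2.1) and (2.2).

**Example 2.** If the $\phi_j$ are uniformly bounded and $\eta=X(t_0)$, then $f_j=\lambda_j^{1/2}\phi_j(t_0)$, so one can take $\kappa=\alpha/2$. Values $\kappa<1$ thus arise for curves rougher than Brownian motion. Over the fourth-moment class with $\alpha=3/2$ and $\kappa=3/4$, the bound of [14] is about $n^{-1/10}$, the best linear rate is $n^{-1/4}$, and (2.2) achieves $n^{-1/3}$.

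## 3. The mean squared prediction rate

The mean squared prediction error of $\widetilde\eta$ is
$$\mathcal L(\widetilde\eta)=\mathbb E[(\widetilde\eta-\eta)^2\mid X_i,Y_i,\ 1\le i\le n].$$
Write $\|\cdot\|_t$ for the $L^t$ norm of a random variable. Fix $p\in[4,\infty)$, $q\in[2,\infty)$, $\alpha>1$, $\kappa>1/2$ and $M\ge1$. Let $\mathcal F$ be the class of LPMs satisfying the following conditions.

(A1) $\|\eta\|_q\le M$ and $\|\sigma(X)\|_4\le M$.

(A2) $\|U_j\|_p\le M$ for all $j$.

(A3) $M^{-1}j^{-\alpha}\le\lambda_j\le Mj^{-\alpha}$ and $|f_j|\le Mj^{-\kappa}$ for all $j$.

The scores may be dependent and the eigenvalues may be tied. By Jensen's inequality, every model covered by Theorem 3.1 of [14] belongs to such a class with $p=q=4$. Below, $c$ and $C$ denote positive constants that depend only on $p,q,\alpha,\kappa,M$.

Put $s=2\kappa-1$ and $r=p/2$, and define
$$\gamma_L=\min\{1,s(r-1)\},\qquad \gamma=\max\big[\gamma_L,\ \min\{1,r(1-2/q)\}\big],$$
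$$\xi_L=1+\frac{s}{\gamma_L}=\max\Big(2\kappa,\frac p{p-2}\Big),\qquad \xi=1+\frac s\gamma .$$

**Theorem 3.1.** *If $(p,\kappa)=(4,1)$, assume that $q\ge4$. For all $1\le m\le n$,*
$$\sup_{F\in\mathcal F}\mathbb E_F\mathcal L(\check\eta)\le C\{m^{-s}+(m/n)^\gamma\}.$$
*For $m=\lfloor n^{1/\xi}\rfloor$ the bound is $Cn^{-s/\xi}$. In particular, if $p=q=4$, it is $Cn^{-(2\kappa-1)/(2\kappa)}$ for every $\kappa>1/2$ and $\alpha>1$.*

This rate cannot be improved, even in probability.

**Theorem 3.2.** *Let $M$ be sufficiently large, depending on $p,q,\alpha,\kappa$. For all large $n$,*
$$\inf_{\widetilde\eta}\sup_{F\in\mathcal F}\mathbb P_F\{\mathcal L(\widetilde\eta)\ge cn^{-s/\xi}\}\ge c,$$
*where the infimum is over all predictors.*

We turn to linear predictors.

**Theorem 3.3.** *With $m=\lfloor n^{1/\xi_L}\rfloor$, FPCR satisfies*
$$\lim_{\nu\to\infty}\limsup_{n\to\infty}\sup_{F\in\mathcal F}\mathbb P_F\{\mathcal L(\widehat\eta)>\nu n^{-s/\xi_L}\}=0 .$$

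If $2\kappa\ge p/(p-2)$, then $\xi_L=\xi$, and Theorem 3.2 shows that this rate is optimal. In the remaining case it is optimal among linear predictors, and this is seen in a model that does not change with $n$.

**Theorem 3.4.** *Let $2\kappa<p/(p-2)$ and let $M$ be sufficiently large. For every sequence $\widetilde\eta_n$ of linear predictors there is a single $F\in\mathcal F$ such that*
$$\limsup_{n\to\infty}\mathbb P_F\{\mathcal L(\widetilde\eta_n)\ge cn^{-s/\xi_L}\}\ge\tfrac14 .$$
*Under $F$, the variables $\eta$ and $\varepsilon$ are independent and Gaussian.*

**Remarks.** (i) Both lower bounds use $\lambda_j=j^{-\alpha}$ and standard normal errors. For $p=q=4$, they therefore hold within the assumptions of [14], including the spacing condition.

(ii) The rate $n^{-(2\kappa-1)/(2\kappa)}$ is attainable over $\mathcal F$ if and only if
$$\frac1p+\frac1q\le\frac12\qquad\text{or}\qquad 2\kappa\ge\frac p{p-2}.$$
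In particular, when $p=4$ and $\kappa<1$, the fourth moment of $\eta$ cannot be replaced by any lower moment.

(iii) The linear rate does not depend on $q$. Linear predictors lose a power of $n$ exactly when $s(r-1)<\min\{1,r(1-2/q)\}$. For any finite $p$ and any $q>2$, this happens when $\kappa$ is close to $1/2$.

(iv) In the case excluded from Theorem 3.1, namely $(p,\kappa)=(4,1)$ and $q<4$, its proof gives an extra factor $\log^2(en)$. Theorems 3.2 and 3.3 still give the exact rate in probability there.

## 4. Conclusions and discussion

(i) The minimax rate over $\mathcal F$ is $n^{-s/\xi}$, and the minimax rate among linear predictors is $n^{-s/\xi_L}$. Neither depends on $\alpha$ or on eigenvalue spacings.

(ii) Projecting a predictor onto the closed span of the $U_j$ never increases its error. This does not conflict with Theorem 3.4, because the projection depends on the unknown law of $X$.

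(iii) The gap between the two rates comes from rare curves. Condition (A2) allows an event of probability about $1/n$ to carry all the variance of a direction spread over $n^{1-2/p}$ scores. A linear rule must extrapolate to such curves without having seen one. The rule (2.2) sees the curve before it predicts.

(iv) As in [14], the curves are fully observed and the cutoff depends on the parameters of the class. Data-driven choice of $m$ is not treated here.

## 5. Proofs

We work in the closed span of the $\phi_j$. The Hilbert norm and the operator norm are written $\|\cdot\|$, the Schatten norm of order $t$ is $\|\cdot\|_{(t)}$, and the Euclidean norm is $|\cdot|$.

Consider $N$ independent copies of $(X,Y)$, and define
$$Sv=N^{-1/2}(\langle X_i,v\rangle)_{i\le N},\qquad \widehat T=S^*S.$$
In this section $(\widehat\lambda_j,\widehat\phi_j)$ are the eigenpairs of $\widehat T$. Let $\widehat P$ be the projection onto the span of the $\widehat\phi_j$ with $j\le m$ and $\widehat\lambda_j>0$, and let $Q=I-\widehat P$. Let $H$ be the orthogonal projection of $\mathbb R^N$ onto the range of $S\widehat P$. Then
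$$HS=S\widehat P,\qquad \|\widehat TQ\|=\widehat\lambda_{m+1}.$$
The leverage of the last curve is $h=H_{NN}\in[0,1]$. Put $\mathbf y=N^{-1/2}(Y_i)_{i\le N}$, and define $\boldsymbol\eta$ and $\boldsymbol\varepsilon$ in the same way.

Fix a constant $A\ge2$ with $A^\alpha\ge4M^2$, and let
$$k=\lfloor m/A\rfloor,\qquad g=\sum_{j\le k}\lambda_j^{-1/2}f_j\phi_j.$$
By (A3), $\lambda_j\ge4\lambda_m$ for $j\le k$, and
$$\|\eta-\langle g,X\rangle\|_2^2\le Cm^{-s},\qquad \lambda_m\|g\|^2\le Cm^{-\alpha}\sum_{j\le m}j^{\alpha-2\min(\kappa,1)}\le Cm^{-\min(s,1)}. \tag{5.1}$$

### 5.1. Proof of Theorem 3.1

Take $N=n+1$ and let $X_N$ be the new curve. Then $\check\eta=\sum_{i<N}H_{Ni}Y_i$, so
$$\check\eta-\eta_N=\Big(\sum_{i\le N}H_{Ni}\eta_i-\eta_N\Big)+\sum_{i<N}H_{Ni}\varepsilon_i-h\eta_N=:A_1+A_2-A_3 .$$
Permuting the observations permutes the rows and columns of $H$. By exchangeability, (5.1) and Lemma 5.3 below,
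$$\mathbb EA_1^2=\mathbb E|(I-H)\boldsymbol\eta|^2\le2\mathbb E|\boldsymbol\eta-Sg|^2+2\mathbb E\big(\widehat\lambda_{m+1}\|Qg\|^2\big)\le C(m^{-s}+m/N).$$
Given the curves, the errors are independent and centered. Exchangeability, the identity $\sum_{l}H_{li}^2=H_{ii}$ and Lemma 5.2 give
$$\mathbb EA_2^2\le\mathbb E\sum_{i\le N}H_{Ni}^2\sigma^2(X_i)=\mathbb E|H\boldsymbol\varepsilon|^2=\mathbb E\{h\sigma^2(X_N)\}\le M^2\|h\|_2\le Cm/N. \tag{5.2}$$
Finally, $\mathbb EA_3^2\le C(m/N)^\gamma$ by Lemma 5.4. Since $\gamma\le1$, the theorem follows. $\square$

For the lemmas, define for each integer $m\ge1$
$$\tau_m=\lambda_m/3,\qquad T_m=T+\tau_mI,\qquad D_m=T_m^{-1/2}(\widehat T-T)T_m^{-1/2}.$$
Let $Z_i=T_m^{-1/2}X_i$ and $\ell_i=\|Z_i\|^2/N$. Let $K_m$ be the number of eigenvalues of $D_m$ with absolute value greater than $1/2$. At the cutoffs we need, $\|D_m\|$ need not be small. We control $K_m$ instead.

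**Lemma 5.1.** *For all $m,N\ge1$,*
$$\mathbb E\ell_1^r\le C(m/N)^r,\qquad \mathbb E\|D_m\|^2\le Cm^2/N,\qquad \mathbb EK_m\le CN(m/N)^r .$$

**Proof.** The variable $\|Z_1\|^2$ is distributed as $\sum_j\lambda_j(\lambda_j+\tau_m)^{-1}U_j^2$. By (A3) the weights sum to at most $Cm$, so Minkowski's inequality and (A2) give the first bound. The second follows from $\mathbb E\|D_m\|_{(2)}^2\le\mathbb E\|Z_1\|^4/N$ and $r\ge2$.

For the third, set
$$W_i=N^{-1}1(\ell_i\le1)\,Z_i\otimes Z_i,\qquad D'=\sum_i(W_i-\mathbb EW_i),\qquad D''=D_m-D'.$$
Then $\mathbb E\|D''\|_{(1)}\le2N\mathbb E\{\ell_11(\ell_1>1)\}\le2N\mathbb E\ell_1^r$.

Let $t\ge2r$ be a multiple of four. The matrix Rosenthal inequality [10, Corollary 7.4] states that independent, centered, symmetric random matrices $B_i$ satisfy
$$\mathbb E\Big\|\sum_iB_i\Big\|_{(t)}^t\le C_t\Big\{\operatorname{tr}\Big[\Big(\sum_i\mathbb EB_i^2\Big)^{t/2}\Big]+\sum_i\mathbb E\|B_i\|_{(t)}^t\Big\},$$
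with $C_t$ independent of the dimension. By finite-dimensional compression and monotone convergence, it applies to $B_i=W_i-\mathbb EW_i$.

The last sum is at most $2^tN\mathbb E\{\ell_1^t1(\ell_1\le1)\}\le2^tN\mathbb E\ell_1^r$. Also,
$$\sum_i\mathbb EB_i^2\preceq V:=\mathbb E\{\ell_11(\ell_1\le1)\,Z_1\otimes Z_1\}.$$
For a unit vector $v$ we have $\mathbb E\langle Z_1,v\rangle^2\le1$, so Hölder's inequality gives
$$\langle Vv,v\rangle^{t/2}\le\mathbb E\{\ell_1^{t/2}1(\ell_1\le1)\langle Z_1,v\rangle^2\}.$$
Summing over an eigenbasis of $V$ yields
$$\operatorname{tr}V^{t/2}\le N\mathbb E\{\ell_1^{t/2+1}1(\ell_1\le1)\}\le N\mathbb E\ell_1^r.$$
Thus $\mathbb E\|D'\|_{(t)}^t\le CN\mathbb E\ell_1^r$.

By Weyl's inequality for singular values, $K_m$ is at most the number of singular values of $D'$ exceeding $1/4$ plus the corresponding number for $D''$. Hence $K_m\le4^t\|D'\|_{(t)}^t+4\|D''\|_{(1)}$, which proves the third bound. $\square$

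**Lemma 5.2.** *If $K_m<m$, then $\widehat\lambda_{m-K_m}\ge\tau_m$. Moreover, for every $u\ge1$,*
$$\mathbb Eh^u\le C(m/N)^{\min(u,r)}.$$

**Proof.** Write $K=K_m$. Since $\widehat T+\tau_mI=T_m^{1/2}(I+D_m)T_m^{1/2}$, there is a subspace $L$ of codimension at most $K$ on which
$$|Sv|^2+\tau_m\|v\|^2\ge\tfrac12\langle T_mv,v\rangle. \tag{5.3}$$
The space $L\cap\operatorname{span}(\phi_1,\dots,\phi_m)$ has dimension at least $m-K$. On it, (5.3) gives $|Sv|^2\ge\tau_m\|v\|^2$. The first claim follows from the min–max principle.

Let $L'=L\cap\operatorname{span}(\widehat\phi_j:j\le m-K)$, with $L'=\{0\}$ if $K\ge m$. Then $\dim L'\ge m-2K$. For $v\in L'$, the first claim and (5.3) give $|Sv|^2\ge\frac14\langle T_mv,v\rangle$. In particular, $S$ is injective on $L'$. The projection $H'$ onto $SL'$ satisfies
$$H'_{ii}=\sup_{v\in L',\,|Sv|\le1}N^{-1}\langle Z_i,T_m^{1/2}v\rangle^2\le4\ell_i .$$
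The matrix $H-H'$ is a projection of rank at most $2K$, so its diagonal entries lie in $[0,1]$ and sum to at most $2K$. Therefore
$$\sum_iH_{ii}^r\le2^{r-1}\Big(4^r\sum_i\ell_i^r+2K\Big).$$
Exchangeability and Lemma 5.1 prove the moment bound for $u=r$. For $u<r$ use Jensen's inequality, and for $u>r$ use $h\le1$. $\square$

**Lemma 5.3.** $\mathbb E\{(\widehat\lambda_{m+1}+\lambda_m)\|Qg\|^2\}\le C(m^{-s}+m/N)$.

**Proof.** We may assume $k\ge1$. Suppose first that $s\le1$. By Ky Fan's maximum principle,
$$(m+1-k)\widehat\lambda_{m+1}\le\sum_{j>k}\widehat\lambda_j\le\sum_{j>k}\langle\widehat T\phi_j,\phi_j\rangle .$$
Hence $\mathbb E\widehat\lambda_{m+1}\le C\lambda_m$. The claim follows from $\|Qg\|\le\|g\|$ and (5.1).

Now let $s>1$, and put $\delta=\|D_m\|$. By (5.1) and Lemma 5.1, it suffices to prove
$$(\widehat\lambda_{m+1}+\lambda_m)\|Qg\|^2\le30\,\delta^2\lambda_m\|g\|^2. \tag{5.4}$$
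From $\widehat T\preceq T+\delta T_m$ we obtain $\widehat\lambda_{m+1}\le(1+2\delta)\lambda_m$. This gives (5.4) when $\delta>1/2$.

When $\delta\le1/2$ we use an argument of Davis–Kahan type. In this case $\widehat\lambda_{m+1}\le2\lambda_m$ and $T_m\preceq2(\widehat T+\tau_mI)$, so $\|QT_m^{1/2}\|^2\le5\lambda_m$. Let
$$\Gamma=\sum_{j\le k}\lambda_j^{-1}\phi_j\otimes\phi_j,\qquad P=T\Gamma,$$
so that $P$ is the projection onto $\operatorname{span}(\phi_1,\dots,\phi_k)$. Since $Q$ commutes with $\widehat T$,
$$QP=(\widehat TQ)(QP)\Gamma-QT_m^{1/2}D_mT_m^{1/2}\Gamma .$$
Because $\lambda_k\ge4\lambda_m$, we have $\|\widehat TQ\|\|\Gamma\|\le1/2$ and $\|T_m^{1/2}\Gamma\|^2\le1/(2\lambda_m)$. Thus $\|QP\|^2\le10\delta^2$. As $g=Pg$, (5.4) follows. $\square$

**Lemma 5.4.** *Under the conditions of Theorem 3.1, $\|h\eta_N\|_2^2\le C(m/N)^\gamma$ for $m\le N$.*

**Proof.** For $t\ge2$ and any random variable $\chi$, Hölder's inequality and Lemma 5.2 give
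$$\|h\chi\|_2^2\le C\|\chi\|_t^2\,(m/N)^{\min\{2,\,r(1-2/t)\}}. \tag{5.5}$$
Taking $\chi=\eta_N$ and $t=q$ gives the exponent $\min\{1,r(1-2/q)\}$. If $(p,\kappa)=(4,1)$, this exponent is $1$ and we are done. Otherwise it remains to obtain the exponent $\gamma_L$. We do so by interpolation, a device used for bounded kernels in [18].

Since $(r,s)\ne(2,1)$, we can fix $\theta\ne s$ with
$$\frac1{r-1}\le\theta\le\min\Big(1,\frac2{r-1}\Big).$$
Define $t$ by $1/t=(1-\theta)/2+\theta/p$. Then $r(1-2/t)=\theta(r-1)\le2$.

For $J=1,2,4,\dots$, let $\chi_J=\sum_{J\le j<2J}f_jU_j$, formed from the scores of $X_N$. Orthogonality gives $\|\chi_J\|_2^2\le CJ^{-s}$, and (A2) gives $\|\chi_J\|_p^2\le CJ^{1-s}$. Hence $\|\chi_J\|_t^2\le CJ^{\theta-s}$.

Put $x=(m/N)^{r-1}$. By (5.5) and $h\le1$,
$$\|h\eta_N\|_2\le\sum_J\|h\chi_J\|_2\le C\sum_JJ^{-s/2}\min(1,Jx)^{\theta/2}\le Cx^{\min(s,\theta)/2}.$$
The last step sums two geometric series and uses $\theta\neq s$. Finally, $(r-1)\min(s,\theta)\ge\gamma_L$. $\square$

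If $\theta=s=1$, the last sum is at most $Cx^{1/2}\log(e/x)$, which justifies Remark (iv).

### 5.2. Proof of Theorem 3.2

Take $\lambda_j=j^{-\alpha}$, $\phi_j(t)=\sqrt2\cos(j\pi t)$, and $\varepsilon\sim N(0,1)$ independent of $X$. Let $J$ be the power of two with $n^{1/\xi}\le J<2n^{1/\xi}$, and let $B=\{J,\dots,2J-1\}$. For $j\notin B$, let $f_j=0$ and let the $U_j$ be standard normal, independent of each other and of all other variables.

In each of the two cases below, we construct a family in $\mathcal F$ with a common law of $X$ and with $\|\eta\|_2^2\le J^{-s}$. We show that every predictor has expected loss at least $cJ^{-s}$ at some member of the family.

This implies the theorem. Indeed, project the predictor onto the ball of radius $J^{-s/2}$ in $L^2$ of the common law, replacing it by zero if it is not square integrable. The loss does not increase, and it is now at most $4J^{-s}$. If its mean is at least $cJ^{-s}$, then it is at least $cJ^{-s}/2$ with probability at least $c/8$.

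*Case $\gamma=1$.* This is the hypercube argument of [14]. Take independent standard normal scores, and $f_j\in\{0,J^{-\kappa}\}$ for $j\in B$. The Kullback–Leibler divergence between the sample laws at neighboring vertices is $nJ^{-2\kappa}/2\le1/2$. Assouad's lemma [15, Theorem 2.12] gives the lower bound $cJ\cdot J^{-2\kappa}=cJ^{-s}$.

*Case $\gamma<1$.* Here $\gamma\ge s(r-1)$ and $\gamma\ge r(1-2/q)$. The first inequality gives $J\ge n^{1-1/r}$. So there is a power of two $d\ge1$ with
$$d\le n(J/n)^r<2d.$$
For large $n$ we have $d\le J\le n$.

Let $o_1,\dots,o_d$ be an orthonormal Hadamard basis of $\mathbb R^d$, with entries $\pm d^{-1/2}$. Let $\iota:\mathbb R^d\to\mathbb R^B$ be the isometry that repeats each coordinate $J/d$ times and multiplies by $(d/J)^{1/2}$. The vectors $e_l=\iota(o_l)$ are orthonormal, with entries $\pm J^{-1/2}$. Let $\Pi$ be the projection onto their orthogonal complement.

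Put $\rho=1/(4n)$. For each $l\le d$ and each sign, let $\zeta\in\mathbb R^d$ equal $\pm\rho^{-1/2}$ times the $l$th coordinate vector with probability $\rho/2$. Otherwise let $\zeta=0$. With an independent standard Gaussian vector $G$, set
$$U_B=\Pi G+\sum_{l\le d}\zeta_le_l . \tag{5.6}$$
This vector is centered and has identity covariance. Each coordinate of the sum in (5.6) has $p$th absolute moment $d\rho(\rho J)^{-r}\le4^{r-1}$, so (A2) holds.

For $\vartheta\in[-1,1]^d$ write $\beta_l=o_l^\top\vartheta$. Under the uniform law on the cube, the $\beta_l$ have variance $1/3$ and are uniformly sub-Gaussian. By Markov's inequality, for a suitable $C_q$ the set
$$\Theta=\Big\{\vartheta\in[-1,1]^d:\sum_l|\beta_l|^q\le C_qd\Big\}$$
has volume at least $2^{d-1}$. For $\vartheta\in\Theta$ let $f_B=a\,\iota(\vartheta)$, where $a=(J^{-s}/d)^{1/2}$. Then $|f_j|\le J^{-\kappa}$, $\eta=a\sum_l\beta_l\zeta_l$ and $\|\eta\|_2^2\le J^{-s}$. Moreover,
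$$\|\eta\|_q^2\le CJ^{-s}(d\rho)^{-(1-2/q)}\le CJ^{-s}(n/J)^{r(1-2/q)}\le CJ^{-s}(n/J)^\gamma\le C.$$
These constants do not depend on $M$, so the models belong to $\mathcal F$ when $M$ is large.

Give $\vartheta$ the uniform prior on $\Theta$. Then $\mathbb E\beta_l^2\le2/3$, and the differential entropy of $\beta$ is $\operatorname{Ent}(\beta)=\log\operatorname{vol}\Theta\ge0$. The $\zeta_l$ are orthonormal functions of $X$. By Bessel's inequality,
$$\mathcal L(\widetilde\eta)\ge a^2|\widetilde\beta-\beta|^2,\qquad \widetilde\beta_l=a^{-1}\mathbb E(\widetilde\eta\,\zeta_l\mid\text{sample}).$$
The vector $\widetilde\beta$ is a statistic, since the law of $X$ is fixed.

Let $I$ be the set of $l$ for which some sample curve has $\zeta_l\ne0$. Since $\mathbb E|I|\le nd\rho=d/4$, we have $|I|\le d/2$ with probability at least $1/2$. Condition on the sample curves and errors, which are independent of $\beta$, and suppose that $u:=d-|I|\ge d/2$. The responses depend on $\beta$ only through $\beta_I$. The maximum entropy property of the normal law gives
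$$\operatorname{Ent}(\beta_{I^c}|\beta_I)=\operatorname{Ent}(\beta)-\operatorname{Ent}(\beta_I)\ge-\frac u2\log(2\pi e).$$
The same property, applied to the estimation error (see [4, Section 8.6]), shows that the conditional mean of $|\widetilde\beta-\beta|^2$ is at least
$$\frac u{2\pi e}\exp\Big\{\frac2u\operatorname{Ent}(\beta_{I^c}|\beta_I)\Big\}\ge\frac u{(2\pi e)^2}.$$
The Bayes risk is therefore at least $ca^2d=cJ^{-s}$. $\square$

### 5.3. Proof of Theorem 3.3

Take $N=n$. Our choice of $m$ satisfies $m/n\le m^{-s}$ and $n(m/n)^r\le1$. Write $\widehat\eta=\langle\widehat b,X\rangle$, where $\widehat b=\widehat P\widehat b$ and $S\widehat b=H\mathbf y$. Put
$$v=\widehat b-g,\qquad R_n=|H(\mathbf y-Sg)|^2+(\widehat\lambda_{m+1}+\lambda_m)\|Qg\|^2 .$$
By (5.1), the bound on $\mathbb E|H\boldsymbol\varepsilon|^2$ in (5.2), and Lemma 5.3, we have $\mathbb ER_n\le Cm^{-s}$. Since $S\widehat Pv=H(\mathbf y-Sg)$ and $Qv=-Qg$,
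$$|Sv|^2\le R_n,\qquad \min(\widehat\lambda_m,\lambda_m)\|v\|^2\le R_n .$$

We pass from the empirical to the population norm as in [8], but at a smaller cutoff. Fix $a\in(0,1)$ and let $m'=\lfloor am\rfloor$, which is positive for large $n$. By Lemma 5.1, the event
$$\mathcal E=\{K_{m'}=0,\ K_{2m}\le m\}$$
satisfies $\mathbb P(\mathcal E^c)\le Ca^r+C/m$. On $\mathcal E$, Lemma 5.2 gives $\widehat\lambda_m\ge\tau_{2m}$, and $\|D_{m'}\|\le1/2$. Hence
$$\langle Tv,v\rangle\le2|Sv|^2+2\tau_{m'}\|v\|^2\le Ca^{-\alpha}R_n\quad\text{on }\mathcal E.$$
By (5.1), $\mathcal L(\widehat\eta)\le2\langle Tv,v\rangle+Cm^{-s}$. Markov's inequality now gives, uniformly over $\mathcal F$,
$$\mathbb P\{\mathcal L(\widehat\eta)>\nu n^{-s/\xi_L}\}\le Ca^r+C/m+Ca^{-\alpha}/\nu .$$
Let $n\to\infty$, then $\nu\to\infty$, then $a\to0$. $\square$

### 5.4. Proof of Theorem 3.4

We construct a base model and then apply reflections that move only rare curves.

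*The base model.* Take $\lambda_j$, $\phi_j$ and $\varepsilon$ as in Section 5.2. Let $U_1$ be standard normal and $f_1=0$. The blocks $B=\{J,\dots,2J-1\}$, $J=2,4,8,\dots$, are independent of each other and of $U_1$. In each block let
$$\mathbf e=J^{-1/2}(1,\dots,1)^\top,\qquad \Pi=I-\mathbf e\mathbf e^\top,\qquad \rho_J=J^{-r/(r-1)},\qquad U_B=\Pi G+\zeta\mathbf e .$$
Here $G$ is standard Gaussian. The variable $\zeta$ is independent of $G$, equals $\pm\rho_J^{-1/2}$ with probability $\rho_J/2$ each, and is zero otherwise. Then $U_B$ has identity covariance, and $\mathbb E|\zeta\mathbf e_j|^p=\rho_J^{1-r}J^{-r}=1$. So (A2) holds.

Let $\Lambda=\operatorname{diag}(j^{-\alpha}:j\in B)$, and define
$$w=\Lambda^{-1/2}\mathbf e,\qquad z=|w|^{-2}\Lambda^{-1}\mathbf e-\mathbf e .$$
Then $z\perp\mathbf e$ and $z_j=J^{-1/2}(j^\alpha/|w|^2-1)$, where $|w|^2\in[J^\alpha,(2J)^\alpha]$ is the average of $j^\alpha$ over $B$. Consecutive values of $j^\alpha$ differ by at least $J^{\alpha-1}$, so their variance over $B$ is at least $J^{2\alpha-2}(J^2-1)/12$. It follows that
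$$|z_j|\le2^\alpha J^{-1/2},\qquad |z|^2\ge4^{-\alpha-2}. \tag{5.7}$$
Set $f_B=J^{-s/2}z$. Then $|f_j|\le2^{\alpha+\kappa}j^{-\kappa}$. Since $f_B^\top U_B=f_B^\top G$, the variable $\eta$ is Gaussian with bounded variance. The model therefore lies in $\mathcal F$ when $M$ is large.

*Reflections.* The orthogonal matrix $R_J=I-2ww^\top/|w|^2$ satisfies
$$R_J\Lambda^{1/2}\Pi=\Lambda^{1/2}\Pi,\qquad R_J\Lambda^{1/2}\mathbf e=-\Lambda^{1/2}(\mathbf e+2z). \tag{5.8}$$
For a binary sequence $\omega=(\omega_J)$, obtain $F_\omega$ from the base model by applying $R_J$ to the coefficients of $X$ in each block with $\omega_J=1$, leaving $Y$ unchanged. This changes the eigenfunctions, but not the $\lambda_j$, $U_j$ or $f_j$. The covariance function stays continuous, because the contribution of block $J$ is bounded by $2J^{1-\alpha}$. Hence $F_\omega\in\mathcal F$.

*Two models that no linear functional fits.* Given $n$, take the smallest block size $J$ with $n\rho_J\le1/2$. Then $J\le Cn^{1-1/r}=Cn^{1/\xi_L}$. Let $\omega$ and $\omega'$ differ only at $J$, with $\omega_J=0$, and generate their samples from the same base sample. With probability at least $1/2$, all $n$ values of $\zeta$ in block $J$ vanish. By (5.8) the two samples then coincide, and the predictor returns the same linear functional $\Psi$ in both models.

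Define $a\in\mathbb R^B$ by $a_j=\lambda_j^{1/2}\Psi(\phi_j)$, where the $\phi_j$ are the cosines of the base model. By linearity, $\Psi(X)-\eta$ is the sum of a centered contribution from block $J$ and an independent remainder. By (5.8), the losses under $F_\omega$ and $F_{\omega'}$ are therefore at least
$$|\Pi a-f_B|^2+(a^\top\mathbf e)^2\qquad\text{and}\qquad|\Pi a-f_B|^2+(a^\top\mathbf e+2a^\top z)^2,$$
respectively. Let $\delta^2$ be the larger of these two numbers. Then $|a^\top z|\le\delta$. Since $\Pi z=z$,
$$J^{-s/2}|z|^2=f_B^\top z\le|a^\top z|+|\Pi a-f_B|\,|z|\le\delta(1+|z|).$$
By (5.7), $\delta^2\ge cJ^{-s}$. Decreasing $c$ if necessary, and writing
$$\pi_n(\omega)=\mathbb P_{F_\omega}\{\mathcal L(\widetilde\eta_n)\ge cn^{-s/\xi_L}\},$$
we conclude that $\pi_n(\omega)+\pi_n(\omega')\ge1/2$.

Finally, let the $\omega_J$ be independent fair bits. Then $\mathbb E_\omega\pi_n(\omega)\ge1/4$ for every $n$. The reverse Fatou lemma gives $\mathbb E_\omega\limsup_n\pi_n(\omega)\ge1/4$. Hence some $\omega$ satisfies $\limsup_n\pi_n(\omega)\ge1/4$. $\square$
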